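# How Smooth Should a Neural Bandit Be? Regret at Every Activation Power and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits whose rewards are modeled by the neural tangent kernel of a network with $L$ hidden layers and activation $\max(0,u)^s$. Known regret bounds fix $s$ and $L$; their exponents improve with $s$ and do not involve $L$. We let both parameters vary with the horizon $T$. Up to constants that depend only on the input dimension $d$, we determine (i) the spectral decay and the information gain of the kernel, and (ii) the minimax regret with two actions. With many actions we determine the regret up to logarithmic factors. Smoothness helps only up to a point. At a fixed depth the best power is of order $\log T$, and each further layer multiplies the best regret by a factor of order $(\log T)^{(d-1)/4}$. Beyond an explicit logarithmic depth, ReLU is the best activation in the family. We also show that (iii) a rescaling of the input removes the cost of depth and of excess smoothness.

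## 1 Introduction

In a neural contextual bandit, an agent repeatedly chooses among $K$ context vectors and models their rewards with a wide network. The usual analysis places the reward function in the reproducing kernel Hilbert space (RKHS) of the neural tangent (NT) kernel (Jacot et al., 2018). It then bounds the regret through the information gain $\Gamma(T)$ of that kernel (Zhou et al., 2020; Kassraie and Krause, 2022).

Salgia, Vakili and Zhao (2022) extended this analysis from ReLU to the activations $\sigma_s(u)=\max(0,u)^s$. Their regret bound is $\tilde O(T^{\frac{2d+2s-3}{2d+4s-4}})$, and they point out that the exponent tends to $1/2$ as $s\to\infty$. This makes $s$ a design parameter and raises a question. *For a given horizon and depth, which $s$ gives the easiest bandit problem, and how small is its regret?* The exponent suggests taking $s$ as large as possible and ignoring the depth. We show that both suggestions are wrong.

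### 1.1 Existing Results on Smoothness and Depth

The closest work is that of Vakili et al. (2021). For fixed $s$ and fixed $L\ge2$, they identify the RKHS with that of a Matérn kernel of smoothness $s-\frac12$. They also prove
$$\Gamma(T)=O\big(T^{\frac{d-1}{d+2s-2}}(\log T)^{\frac{2s-1}{d+2s-2}}\big).$$
They build on Bietti and Bach (2021), who showed that depth does not change the spectral exponent of ReLU kernels. Both papers let the frequency tend to infinity with the kernel held fixed. Vakili et al. remark that their constants grow exponentially with depth when $s>1$.

Janz, Akhavan and Tsybakov (2026) obtain tight information gain rates for a fixed kernel from its spectral decay. Ma and Scarlett (2026) prove a general $\tilde\Omega(\sqrt{T\Gamma(T)})$ lower bound for kernel bandits.

Our question needs two things beyond these results. The spectral estimates must be uniform in $s$ and $L$. The regret bounds must also lose no logarithmic factor, since near the optimum the competing values of $s$ differ only by such factors.

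### 1.2 Contribution

Theorem 1 bounds the eigenvalues of the NT kernel from both sides, uniformly in $s$ and $L$. The kernel has a Matérn profile with smoothness $s-\frac12$. For $s\ge2$ its *length scale* is $(s^2/(2s-1))^{-L/2}$. Raising $s$ therefore makes the kernel narrower as well as smoother. Theorem 2 converts this into the order of the information gain for every $(s,L,T)$.

Theorem 3 gives the minimax regret, up to constants when $K=2$. It follows (Corollary 1) that at a fixed depth the smallest regret over all $s$ has order
$$\sqrt T\,(\log T)^{\frac12+\frac{(L+1)(d-1)}4},$$
and that this order is attained exactly when $s\asymp\log T$. For $1\ll L\ll\log T$ the best power is asymptotic to $(\log T)/L$. If $s\to\infty$ at a fixed horizon, the problem becomes as hard as for any bounded kernel.

Theorem 4 gives a remedy. After the input is shrunk and a constant coordinate is appended, the rate of Salgia et al. holds with constants independent of $s$ and $L$.

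For fixed $s$ and $L$, the exponents of $T$ in our bounds are known. Our contribution is the joint dependence on the three parameters.

### 1.3 Other Related Work

Liang and Tran-Bach (2020) represent compositional kernels by Galton–Watson processes and find their large-depth scaling for a fixed activation. We use a weighted form of their representation and prove tail bounds that are uniform over the activations. The exponential separation of nearby inputs with depth goes back to Poole et al. (2016). Martens et al. (2021) counter such degeneration by reshaping the network.

Our regret upper bounds use existing algorithms: inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and the Sup scheme (Auer, 2002; Valko et al., 2013). The dimension-free rate $T^{3/4}$ goes back to Abe and Long. Our main lower bound borrows from Li, Wang and Zhou (2019) the idea of a reference action that tracks the current estimate, which they used for linear bandits.

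## 2 Preliminaries and Problem Formulation

In round $t\le T$ the agent sees contexts $x_{t,1},\dots,x_{t,K}$, picks an action $a_t$, and observes $h(x_{t,a_t})+\xi_t$. Its regret is
$$R(T)=\sum_{t=1}^T\Big(\max_a h(x_{t,a})-h(x_{t,a_t})\Big).$$

**Assumption 1.** (i) The contexts lie on $\mathbb S^{d-1}$, with $d\ge3$. They are arbitrary but fixed before the interaction. (ii) The noise variables are independent $\mathcal N(0,1)$. (iii) $\|h\|_k\le1$, where $k$ is the kernel defined below.

For $K,T\ge2$, let $R_K^*(T)$ be the infimum over algorithms of the supremum of $\mathbb E R(T)$ over these instances.

### 2.1 The NT Kernel

We take the bias-free fully connected network of Salgia et al., with integers $s,L\ge1$. For standard normal $U,V$ with correlation $\rho$, define
$$\kappa(\rho)=\kappa_s(\rho)=\frac{2}{(2s-1)!!}\,\mathbb E[\sigma_s(U)\sigma_s(V)].$$
Let $\kappa^{\circ l}$ be its $l$-fold iterate. As a function of $\rho=x^\top x'$, the NT kernel is
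$$\Theta(\rho)=\sum_{l=0}^L\kappa^{\circ l}(\rho)\prod_{j=l}^{L-1}\kappa'\big(\kappa^{\circ j}(\rho)\big).\tag{1}$$

We work with $k=\Theta/\Theta(1)$. Its unit ball is the smallest RKHS ball containing a function that reaches the value $1$. Our lower bounds therefore hold, under any scaling of $\Theta$, for every ball that admits a reward of size one.

### 2.2 Eigenvalues and Information Gain

Let $\mu_\ell$ be the eigenvalue of $k$ on the spherical harmonics of degree $\ell$, under the uniform probability measure. The information gain is
$$\Gamma_\lambda(T)=\sup_{x_1,\dots,x_T}\log\det\big(I+\lambda^{-1}[k(x_i^\top x_j)]_{i,j}\big),\qquad \Gamma=\Gamma_1 .$$

### 2.3 Notation

We set
$$D=d-1,\qquad \nu=s-\tfrac12,\qquad a=\frac{D}{D+2\nu},\qquad \chi=\chi_s=\frac{s^2}{2s-1},$$
$$B=\begin{cases}L^2,& s=1,\\ \chi^L,& s\ge2,\end{cases}\qquad Q=B^{D/2},\qquad J(\tau)=\min\{s,\log(e+\tau)\}.$$
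Note that $B\ge\max\{1,s/2\}$. Up to constants, $Q$ is the number of caps of radius $B^{-1/2}$ needed to cover the sphere.

Unless stated otherwise, the constants $c,C>0$ and those hidden in $\lesssim$ and $\asymp$ **depend only on $d$**. They may change between occurrences.

## 3 Spectrum and Information Gain

**Theorem 1.** For all $s,L,\ell\ge1$,
$$\mu_\ell\le C\ell^{-D}\Big(1+\frac{c\,\ell^2}{sB}\Big)^{-\nu}.$$
If $\ell\ge\sqrt B$, then also
$$\max\{\mu_\ell,\mu_{\ell+1}\}\ge c\,\ell^{-D}\Big(1+\frac{C\ell^2}{sB}\Big)^{-\nu}.$$

The decay is thus Gaussian between the degrees $\sqrt B$ and $\sqrt{sB}$, and the familiar power law starts only afterwards. The maximum is needed because, for $L=1$, the eigenvalues of one parity eventually vanish.

The Taylor coefficients of $k$ are nonnegative and sum to one. Hence $k(\rho)=\mathbb E\rho^N$ for a random integer $N\ge0$. Theorem 1 rests on the following estimate for this random degree.

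**Lemma 1.** There are absolute constants $c_0,C_0>0$ such that, for all $s,L\ge1$,
$$\Pr(N\ge tB)\le (C_0/t)^\nu\quad(t>0),\qquad \Pr(N\ge tB)\ge (c_0/t)^\nu\quad(t\ge1),$$
and $\Pr(N\ge B/2)\ge c_0$.

Both statements are proved in Appendix A. They determine the information gain.

**Theorem 2.** Let $G(z)=Q\,(z/Q)^{a}\,J(z/Q)^{\frac{d+1}2}$. For all $s,L,T$ and all $\lambda\ge1$,
$$\Gamma_\lambda(T)\asymp\min\{T/\lambda,\ G(T/\lambda)\}.$$
The upper bound holds for every $\lambda>0$.

In particular, $\Gamma(T)$ grows linearly until $T$ reaches $Q$. The proof is in Appendix B.

## 4 Minimax Regret

**Theorem 3.** Suppose Assumption 1 holds, and define
$$\mathcal R=\min\Big\{T^{3/4},\ \sqrt{TQ}\,\Big(\frac{T}{Q^2}\Big)^{\frac{d-1}{4d+4s-6}}J\Big(\frac T{Q^2}\Big)^{\frac{d+1}4}\Big\}.$$

(i) For every $K\ge2$, we have $\mathcal R\lesssim R^*_K(T)\lesssim\sqrt K\,\mathcal R$. In particular, $R_2^*(T)\asymp\mathcal R$.

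(ii) For every $K\ge2$, we have $R_K^*(T)\lesssim\sqrt{T\Gamma(T)}\log(KT)$. For $K\ge T$, we have $R_K^*(T)\gtrsim\sqrt{T\Gamma(T)/J(T/Q)}$.

The lower bounds apply to all algorithms, including those that train a finite network. The proof is in Appendix C. We can now answer the question in the introduction.

**Corollary 1.** Fix $d$. All limits are taken as $T\to\infty$.

(i) *Fixed depth.* With constants depending on $d$ and $L$,
$$\inf_s R_2^*(T)\asymp\sqrt T(\log T)^{\frac12+\frac{(L+1)(d-1)}4},\qquad \inf_s\Gamma(T)\asymp(\log T)^{1+\frac{(L+1)(d-1)}2}.$$
A sequence $s=s(T)$ attains either order if and only if $s\asymp\log T$.

(ii) *Excess smoothness.* If $s\ge2T^{2/(L(d-1))}$, then $R_2^*(T)\asymp T^{3/4}$, and $R_K^*(T)\asymp T$ for $K\ge T$.

(iii) *Slowly growing depth.* Let $L\to\infty$ with $L=o(\log T)$. Every $s$ that minimizes $R^*_2(T)$ within a constant factor satisfies $s=(1+o(1))(\log T)/L$.

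(iv) *Logarithmic depth.* Let $L/\log T\to\theta\in(0,\infty)$. Take either $K=2$ and $d_*=2d-1$, or $K=T$ and $d_*=d$. Put
$$\theta_*=\frac{4}{3d_*\log(4/3)}.$$
If $\theta>\theta_*$, the minimax regret for ReLU is smaller by a power of $T$ than for every $s\ge2$. If $\theta<\theta_*$, the minimax regret for $s=2$ is smaller by a power of $T$ than for ReLU.

The proof is in Appendix D. It also shows that the optimal regret order in (i) is unchanged if the unit ball is replaced by $\{h:\|h\|_k\le S,\ \|h\|_\infty\le1\}$ for any $1\le S\le T$.

## 5 Rescaling the Input

The losses above come from the length scale, which the designer can reset. Let $\varepsilon^2=1/(2B)$, and feed the network the unit vector $(\varepsilon x,\sqrt{1-\varepsilon^2})\in\mathbb R^{d+1}$ in place of $x$. The normalized NT kernel becomes
$$\tilde k(\rho)=k(1-\varepsilon^2+\varepsilon^2\rho).$$

**Theorem 4.** For the kernel $\tilde k$ and all $s,L,K,T$,
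$$\Gamma(T)\lesssim T^{\frac{d-1}{d+2s-2}}\min\{s,\log T\}^{d},\qquad R^*_K(T)\lesssim T^{\frac{2d+2s-3}{2d+4s-4}}(\log KT)^{1+\frac d2}.$$
Moreover, the eigenvalues of $\tilde k$ are comparable to $(1+\ell)^{-(d+2s-2)}$ for all $\ell\ge0$, with constants depending on $d$ and $s$ but not on $L$.

By the last statement, the rescaled RKHS is the full Sobolev space of order $s-1+d/2$, with a norm equivalence that is uniform in depth. So no function of the original RKHS is lost. The proof is in Appendix E.

## 6 Conclusion

The activation power sets the smoothness of the NT kernel, and together with the depth it sets the length scale. Balancing the two effects gives a finite optimal power that decreases with depth.

Our regret bounds match up to constants for bounded $K$, and up to logarithms for $K=T$. We have not determined the dependence on intermediate $K$ or on $d$. Our upper bounds use the kernel directly, and we make no claim about the width a finite network needs to reproduce them.

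# Appendix

## A Proof of Theorem 1

### A.1 Proof Preliminaries

**Fact 1** (Hermite expansion; Vakili et al., 2021, Lemma 1). The function $\kappa_s$ is a probability generating function. It satisfies $\kappa_s'=\chi_s\kappa_{s-1}$, where $\kappa_0(\rho)=1-\arccos(\rho)/\pi$.

**Fact 2** (Fuk and Nagaev, 1971). For i.i.d. centered variables $\zeta_i$ of variance $v$, and any $x,r>0$,
$$\Pr\Big(\sum_{i\le n}\zeta_i\ge x\Big)\le n\Pr(\zeta_1>x/r)+\Big(\frac{e\,r\,n\,v}{x^2}\Big)^r .$$

**Fact 3** (Funk–Hecke formula; see Azevedo and Menegatto, 2014). The degree-$\ell$ eigenvalue $e_{n,\ell}$ of the kernel $(x^\top x')^n$ vanishes unless $n-\ell$ is even and nonnegative. In that case, with factorials defined through the gamma function,
$$e_{n,\ell}=2^{-n}\binom{n}{\frac{n+\ell}2}\,\frac{(\frac d2-1)!\,(\frac{n+\ell}2)!}{(\frac{n+\ell+d}2-1)!}.$$

For $n\ge1$ the last fraction is of order $n^{1-d/2}$. The standard Gaussian bounds on binomial probabilities therefore give, for such $n$ and $\ell$,
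$$c\,n^{-D/2}e^{-C\ell^2/n}\le e_{n,\ell}\le C\,n^{-D/2}e^{-c\ell^2/n}.\tag{2}$$
Also $e_{n,\ell+2}/e_{n,\ell}=(n-\ell)/(n+\ell+d)\le1$. Since $\mu_\ell=\mathbb E\,e_{N,\ell}$, we get $\mu_{\ell+2}\le\mu_\ell$.

Let $V_\ell$ be the space of homogeneous polynomials of degree $\ell$, restricted to the sphere. It is the sum of the harmonic spaces of degrees $\ell,\ell-2,\dots$, and has dimension $\binom{\ell+D}{D}$. For $f\in V_\ell$ and any $L^2$-orthonormal basis $(\phi_j)$ of $V_\ell$,
$$\|f\|_k^2\le\|f\|_{L^2}^2/\mu_\ell,\qquad \sum_j\phi_j(x)^2=\dim V_\ell.\tag{3}$$
The first relation follows from $\mu_{\ell+2}\le\mu_\ell$, and the second from the addition theorem.

### A.2 Proof of Lemma 1 for $s\ge2$

All constants in A.2 and A.3 are absolute. Put $\alpha=s+\frac12\ge\frac52$.

**Representation.** Let $(Z_l)$ be a Galton–Watson process with $Z_0=1$, whose offspring variable $X$ has generating function $\kappa$. Then $\mathbb EX=\chi\ge4/3$, and $W_l=Z_l/\chi^l$ is a martingale.

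Conditioning on $Z_{L-l}$ gives
$$\mathbb E[Z_{L-l}\rho^{Z_L}]=\kappa^{\circ l}(\rho)\,(\kappa^{\circ(L-l)})'(\kappa^{\circ l}(\rho)),$$
which is the $l$-th term of (1). Therefore
$$\Pr(N\ge tB)=\sum_{l=0}^L\omega_l\,\mathbb E[W_l;\,W_L\ge t],\qquad \omega_l=\frac{\chi^l}{\sum_{j=0}^L\chi^j}.\tag{4}$$
The last weight satisfies $\omega_L\ge1-1/\chi\ge1/4$.

**One generation.** By Fact 1,
$$\kappa^{(s+1)}(\rho)=\frac{\chi_1\cdots\chi_s}{\pi\sqrt{1-\rho^2}}.$$
Since $j/2\le\chi_j\le j$, the numerator is $e^{O(s)}s^s$. We compare Taylor coefficients for $n\ge2s+2$. If $n-s-1$ is odd, then $\Pr(X=n)=0$. If $n-s-1=2m$, then
$$\Pr(X=n)=\frac{\chi_1\cdots\chi_s}{\pi\,n(n-1)\cdots(n-s)}\binom{2m}m4^{-m}=e^{O(s)}s^sn^{-s-3/2}.$$
Summing over $n\ge t\chi$ gives
$$(c/t)^\alpha\le\Pr(W_1\ge t)\le(C/t)^\alpha\tag{5}$$
for $t\ge8$. After a change of constants, (5) holds for all $t\ge1$.

**All generations.** For $Y\ge0$ define
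$$[Y]=\sup_{t>0}t\Pr(Y\ge t)^{1/\alpha},\qquad \|Y\|_*=\sup_{\Pr(A)>0}\frac{\mathbb E[Y;A]}{\Pr(A)^{1-1/\alpha}}.$$
The second quantity is monotone and subadditive. Integrating tails gives
$$[Y]\le\|Y\|_*\le\tfrac53[Y],\qquad \mathbb EY^{\alpha/2}\le2[Y]^{\alpha/2},\qquad \mathbb EY^2\le5[Y]^2 .$$
Let $M_l=\max_{j\le l}\|W_j\|_*$. By (5), $M_1\le C$ and $\operatorname{Var}(X/\chi)\le C$.

Given $Z_l$, the variable $\chi^l(W_{l+1}-W_l)$ is a sum of $Z_l$ independent copies of $X/\chi-1$. Apply Fact 2 with $r=\alpha/2$ and average over $Z_l$:
$$\Pr(W_{l+1}-W_l\ge t)\le\chi^l\Big(\frac{C\alpha}{t\chi^l}\Big)^\alpha+2\Big(\frac{C\alpha M_l}{t^2\chi^l}\Big)^{\alpha/2}.$$
We have $\alpha\le2\chi$, $\chi^{1/\alpha}\le2$ and $1-1/\alpha\ge1/2$. So for $l\ge1$, one factor of $\chi$ absorbs $\alpha$, and
$$\|(W_{l+1}-W_l)_+\|_*\le C\chi^{-(l-1)/2}\big(1+\sqrt{M_l}\big).$$
Summing the increments gives $M_{l+1}\le C(1+\sqrt{M_l})$. By induction, $M_l\le C'$ for all $l$ and $s$.

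**Conclusion.** Each expectation in (4) is at most $C'\Pr(W_L\ge t)^{1-1/\alpha}\le C'(C'/t)^{\nu}$. This proves the upper bound.

Given $Z_1\ge1$, the ratio $W_L/W_1$ is an average of $Z_1$ copies of $W_{L-1}$. It has mean one and bounded second moment. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $c$. For $t\ge1$, the last term of (4) and (5) now give
$$\Pr(N\ge tB)\ge\tfrac t4\Pr(W_L\ge t)\ge ct\Pr(W_1\ge2t)\ge(c_0/t)^\nu .$$
Finally, $\Pr(N\ge B/2)\ge\frac14\mathbb E[W_L;W_L\ge\frac12]\ge\frac18$. ∎

### A.3 Proof of Lemma 1 for $s=1$

Let $0<u\le1$ and write $\kappa^{\circ l}(1-u)=\cos\theta_l$. Since $\kappa(\rho)\ge\rho$, we have $\theta_l\le\theta_0\le C\sqrt u$. By (1) and Fact 1,
$$k(1-u)=\frac1{L+1}\sum_{l=0}^L\cos\theta_l\prod_{j=l}^{L-1}\Big(1-\frac{\theta_j}\pi\Big).$$
Hence $1-k(1-u)\le CL\sqrt u$. Taking $u=1/y$ gives $\Pr(N\ge y)\le CL/\sqrt y$ for $y\ge1$. For $y<1$ this bound is trivial.

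Now suppose $L\theta_0\le1$. Convexity of $\kappa$ gives
$$1-\cos\theta_{l+1}\ge(1-\theta_0/\pi)(1-\cos\theta_l).$$
Thus $1-\cos\theta_l\ge u/2$, and so $\theta_l\ge\sqrt u$, for all $l\le L$. It follows that $1-k(1-u)\ge cL\sqrt u$. On the other hand, the upper tail bound gives
$$1-k(1-u)\le u\,\mathbb E[N;N<y]+\Pr(N\ge y)\le CuL\sqrt y+\Pr(N\ge y).$$
For $y\ge L^2$, take $u=\epsilon/y$ with $\epsilon$ a small constant. This yields $\Pr(N\ge y)\ge cL/\sqrt y$, which proves both lower bounds. ∎

### A.4 From the Degree to the Eigenvalues

**Upper bound.** By (2), $\mu_\ell\le C\ell^{-D}\,\mathbb E e^{-c\ell^2/N}$. By Lemma 1, $N$ is stochastically dominated by $C_0B/Y$, where $Y$ has density $\nu y^{\nu-1}$ on $[0,1]$. With $u=c\ell^2/(C_0B)$, we split the integral at $y=1/2$:
$$\mathbb Ee^{-uY}\le e^{-u/2}+e^{\nu/2}\int_0^\infty\nu y^{\nu-1}e^{-(u+\nu)y}\,dy=e^{-u/2}+\frac{e^{\nu/2}\,\nu!}{(u+\nu)^\nu}.$$
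Stirling's formula gives $e^{\nu/2}\nu!\le C\nu^\nu$. So the right side is at most $C(1+u/(2\nu))^{-\nu}$, as required.

**Lower bound.** By (2), every $n\ge\ell$ satisfies
$$e_{n,\ell}+e_{n,\ell+1}\ge c\,n^{-D/2}e^{-C\ell^2/n}.$$
Since $\nu\ge1/2$, Lemma 1 provides an absolute constant $C_1$ such that
$$\Pr(B/2\le N\le C_1B)\ge \frac{c_0}2,\qquad \Pr(tB\le N\le C_1tB)\ge\frac12\Big(\frac{c_0}t\Big)^\nu\quad(t\ge1).\tag{6}$$

Suppose first that $B\le\ell^2\le sB/8$. Then $\ell\le B/2$, because $s\le2B$. The first event in (6) gives
$$\mu_\ell+\mu_{\ell+1}\ge cB^{-D/2}e^{-C\ell^2/B}\ge c\,\ell^{-D}\Big(1+\frac{C'\ell^2}{sB}\Big)^{-\nu}.$$
The last step uses $\nu\ge s/2$, and $\log(1+C'x)\ge2Cx$ on $[0,1/8]$ for large $C'$.

Suppose next that $\ell^2>sB/8$, so that $\ell>s/4$. Use the second event in (6) with $t=8\ell^2/(sB)$. On this event $\ell\le N\le C\ell^2$ and $\ell^2/N\le s/8\le\nu$. Hence
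$$\mu_\ell+\mu_{\ell+1}\ge c\,\ell^{-D}e^{-C\nu}(c_0/t)^\nu,$$
which implies the claim. ∎

## B Proof of Theorem 2

Put $z=T/\lambda$, $\tau=z/Q$, $J=J(\tau)$ and $\beta=\nu+D/2$. Note that $s\le\beta\le ds$. For $\tau\le1$ we have $z\le G(z)$. For $\tau\ge1$ we have $G(z)\lesssim z$, since $a\le D/(D+1)$. So we must show that $\Gamma_\lambda(T)\asymp z$ in the first case and $\Gamma_\lambda(T)\asymp G(z)$ in the second.

### B.1 The Critical Degree

For $\tau\ge1$ define
$$\ell_*=\sqrt{BJ\tau^{1/\beta}},\qquad \Psi(v)=\big(\tau^{-1/\beta}+vJ/s\big)^{-\nu}.$$
Then $G(z)=J\ell_*^D$. At the degree $\ell=y\ell_*$, Theorem 1 reads
$$z\mu_\ell\le Cy^{-D}J^{-D/2}\Psi(cy^2),\qquad z\max\{\mu_\ell,\mu_{\ell+1}\}\ge cy^{-D}J^{-D/2}\Psi(Cy^2),\tag{7}$$
where the second inequality requires $\ell\ge\sqrt B$.

**Lemma 2.** (a) Some degree $\ell\ge1$ satisfies $\ell^D\asymp Q$ and $\mu_\ell\gtrsim1/Q$.

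(b) If $\tau\ge1$, some degree $\ell\ge1$ satisfies $\ell^D\asymp G(z)/J$ and $z\mu_\ell\ge ce^{cJ}$.

*Proof.* Part (a) is Theorem 1 at the degree $\lceil\sqrt B\rceil$. It also gives (b) when $\tau$ is bounded by a constant.

Let $\tau$ be large. Then $1-\tau^{-1/\beta}\ge c_1J/s$ for a constant $c_1>0$. For $v\le c_1/2$ we obtain
$$\Psi(v)\ge\big(1-c_1J/(2s)\big)^{-\nu}\ge e^{c_1J/4}.$$
Choose a small constant $y_1$. Since $J\tau^{1/\beta}\gtrsim\log\tau$, we have $y_1\ell_*\ge\sqrt B$ for large $\tau$. Apply (7) at the degree $\lceil y_1\ell_*\rceil\le2y_1\ell_*$, and absorb $J^{-D/2}$ into the exponential. ∎

### B.2 Upper Bound

The inequality $\log\det(I+A)\le\operatorname{tr}A$ gives $\Gamma_\lambda(T)\le z$. Now let $\tau\ge1$.

The degree-$\ell$ part of a Gram matrix has rank at most $n_\ell$ and trace $Tn_\ell\mu_\ell$, where $n_\ell\lesssim(1+\ell)^{D-1}$ is the multiplicity of $\mu_\ell$. Subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices and the AM–GM inequality give
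$$\Gamma_\lambda(T)\le\sum_{\ell\ge0}n_\ell\log(1+z\mu_\ell).$$
Let $y_0=c^{-1/2}\ge1$, with $c$ from the upper bound in (7). We split the sum into three parts.

*Degrees $\ell\ge y_0\ell_*$.* Since $1-\tau^{-1/\beta}\le J/s$, for $v\ge1$ we have
$$\Psi(v)\le\big(1+(v-1)/s\big)^{-s/2}\le v^{-1/2}.$$
So $z\mu_\ell\lesssim(\ell_*/\ell)^{D+1}$, and these degrees contribute $O(\ell_*^D)$.

*Degrees $1\le\ell<y_0\ell_*$.* If $J<s$, then $\Psi(v)\le\tau\le e^J$. If $J=s$, then $\Psi(v)\le v^{-\nu}$. In both cases
$$\log(1+z\mu_\ell)\lesssim J\big(1+\log(y_0\ell_*/\ell)\big).$$
These degrees contribute $O(J\ell_*^D)$.

*Degree zero.* This term is at most $\log(1+Q\tau)$, which is $O(G(z))$. Indeed, $\log\tau\le J$ if $J<s$, and $\log\tau\le\tau^a/a\lesssim s\tau^a$ if $J=s$.

### B.3 Lower Bound

Fix $\ell\ge1$ and let $n=\dim V_\ell$. The kernel $\mu_\ell\sum_j\phi_j(x)\phi_j(x')$ is dominated by $k$. It is the covariance of a Gaussian element of $V_\ell$ whose coefficients have covariance $\mu_\ell I$.

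Observe this element $T$ times with noise variance $\lambda$, each time at a point of largest posterior variance. Write $ny\le\Gamma_\lambda(T)$ for the resulting log-determinant. Let $\sigma^2\le1$ be the largest posterior variance at the end. Since $\lambda\ge1$,
$$ny\ge T\log(1+\sigma^2/\lambda)\ge z\sigma^2/2.$$
The posterior covariance of the coefficients has determinant $\mu_\ell^ne^{-ny}$ and trace at most $\sigma^2$. By AM–GM, $\sigma^2\ge n\mu_\ell e^{-y}$.

Combining the two bounds gives $z\mu_\ell/2\le ye^y\le e^{2y}-1$. Hence
$$\Gamma_\lambda(T)\ge\tfrac n2\log(1+z\mu_\ell/2).$$
Now apply Lemma 2(a) if $\tau\le1$, and Lemma 2(b) if $\tau\ge1$. ∎

## C Proof of Theorem 3

### C.1 Upper Bounds

The next lemma follows from known methods. We include its proof to show that the constants do not depend on the kernel.

**Lemma 3.** Let $k$ be any kernel bounded by one.

(a) Suppose $\|h\|_k\le S$ and $\|h\|_\infty\le1$. For each $\lambda>0$, some algorithm has $\mathbb ER(T)\le\sqrt{2KT(\lambda S^2+5\Gamma_\lambda(T))}$.

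(b) If $k(x,x)=1$ and $\|h\|_k\le1$, some algorithm has $\mathbb ER(T)\lesssim\sqrt{T\Gamma(T)}\log(KT)$.

*Proof.* (a) Let $x_t$ be the context played and $\varphi_t$ its feature vector. Let $\hat h_t$ be the ridge estimate after round $t$, and define
$$A_t=\lambda I+\sum_{i\le t}\varphi_i\otimes\varphi_i,\quad w_t=\|\varphi_t\|^2_{A_{t-1}^{-1}},\quad e_t=(h-\hat h_{t-1})(x_t),\quad \Phi_t=\|\hat h_t-h\|^2_{A_t}.$$
In round $t$, the minimum of the ridge objective increases by $(e_t+\xi_t)^2/(1+w_t)$, and its value at $h$ increases by $\xi_t^2$. Therefore
$$\Phi_t-\Phi_{t-1}=\xi_t^2-\frac{(e_t+\xi_t)^2}{1+w_t}.$$
We have $\Phi_0\le\lambda S^2$ and $\sum_t w_t/(1+w_t)\le\Gamma_\lambda(T)$. Taking expectations gives
$$\mathbb E\sum_t\frac{e_t^2}{1+w_t}\le\lambda S^2+\Gamma_\lambda(T).$$
Clip the predictions to $[-1,1]$. The squared error is then at most $\min\{e_t^2,4\}\le(e_t^2+4w_t)/(1+w_t)$. Its expected sum is at most $\lambda S^2+5\Gamma_\lambda(T)$.

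Given the clipped predictions $\hat y_i$, fix a greedy action. Play each other action $i$ with probability $1/(K+\eta(\max_j\hat y_j-\hat y_i))$, and play the greedy action otherwise. By Foster and Rakhlin (2020, Lemma 3), the expected regret of the round is at most $2K/\eta$ plus $\eta/4$ times the expected squared error at the played action. Sum over rounds and optimize $\eta$.

(b) Keep $H=\lceil\log_2T\rceil$ separate datasets, each with its own ridge estimate at $\lambda=1$. Put $w=1+\sqrt{2\log(2KT^2H)}$. In each round, go through the levels $r=1,\dots,H$:

- If a surviving action has posterior standard deviation above $2^{-r}$ at level $r$, play it, store the observation at level $r$, and end the round.
- Otherwise discard the actions whose estimate is more than $2w2^{-r}$ below the best, and continue.

After level $H$, play any survivor.

The points stored at level $r$ depend only on the contexts and on rewards stored at lower levels. So they are independent of the noise stored at level $r$. With probability at least $1-1/T$, every estimate is therefore within $w$ posterior standard deviations of the truth.

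On this event an optimal action always survives. Each of the $T_r$ rounds stored at level $r$ costs at most $8w2^{-r}$, and $T_r4^{-r}\le2\Gamma(T)$. The remaining rounds cost at most $4w$ in total. By Cauchy–Schwarz,
$$\mathbb ER(T)\le8w\sqrt{2HT\Gamma(T)}+4w+2.\qquad∎$$

### C.2 A Lower Bound That Keeps the Logarithm

**Lemma 4.** For every $\ell\ge1$,
$$R_2^*(T)\gtrsim\sqrt{T\ell^D\log(1+T\mu_\ell/\ell^D)}.$$

*Proof.* Write $\mu=\mu_\ell$, which we may assume positive. Let $\epsilon\le1/(4d)$ be a small constant.

**The prior.** Write $x^{(i)}$ for the coordinates of $x$. The space $x^{(1)}V_{\ell-1}\subset V_\ell$ has dimension $n\asymp\ell^D$, and $\dim V_\ell\le dn$. Let $g$ have independent $\mathcal N(0,\epsilon\mu/n)$ coefficients in an orthonormal basis of this space. By (3),
$$\mathbb E\|g\|_k^2\le\epsilon,\qquad \operatorname{Var}g(x)\le\epsilon d\mu\le A^2,\quad\text{where }A=\sqrt\mu/2 .$$
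Let $h_0=Ax^{(2)}$ if $\ell$ is odd, and $h_0=2Ax^{(2)}x^{(3)}$ if $\ell$ is even. Then $h_0\in V_\ell$ and $|h_0|\le A$, so $\|h_0\|_k\le1/2$.

Set $h=h_0+g$. On the equator $\mathcal E=\{x^{(1)}=0\}$, the function $g$ vanishes and $h_0$ takes every value in $[-A,A]$.

**Points of constant uncertainty.** Put
$$y=\tfrac12\log(1+\epsilon T\mu/n),\qquad \Delta^2=ny/T.$$
We construct deterministic points $z_1,\dots,z_T$ with the following property. Given one unit-noise observation of $g$ at each of $z_1,\dots,z_{t-1}$, the posterior variance of $g(z_t)$ is exactly $\Delta^2$.

Suppose $z_1,\dots,z_{t-1}$ have been chosen. The posterior covariance of the coefficients has determinant $(\epsilon\mu/n)^n(1+\Delta^2)^{-(t-1)}$. By AM–GM, its trace is at least $\epsilon\mu e^{-y}$. This is at least $\Delta^2$, because $ye^y\le e^{2y}-1=\epsilon T\mu/n$.

The trace is the average posterior variance over the sphere, and the variance is zero on $\mathcal E$. The intermediate value theorem now provides $z_t$.

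**The contexts.** Before play, the adversary draws $g$ and private observations $g(z_t)+\xi_t'$ with independent unit Gaussian noise. Let $m_t$ be the posterior mean of $g(z_t)$ given the private observations before time $t$. Let $F_t$ be the event $|h_0(z_t)+m_t|\le A$.

On $F_t$, the adversary offers $z_t$ and a point $z_t'\in\mathcal E$ with $h_0(z'_t)=h_0(z_t)+m_t$. Otherwise it offers $z_t$ twice.

The variable $m_t$ is centered Gaussian with variance at most $A^2$. Depending on the sign of $h_0(z_t)$, the event $F_t$ contains $\{0\le m_t\le A\}$ or $\{-A\le m_t\le0\}$. So $\Pr(F_t)\ge1/3$. On $F_t$, the mean rewards of the two actions differ by $u_t=g(z_t)-m_t$. This variable is $\mathcal N(0,\Delta^2)$ and independent of the private past.

**The regret of one round.** Use independent reward noise for the two actions, which does not change the law of the interaction. The agent's choice is then a function of the private past, a second set of observations $g(z_i)+\xi_i$ for $i<t$, and independent randomness.

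Write $u_t=v_t+w_t$, where $v_t$ is the conditional mean of $u_t$ given both sets of observations. The second set at most doubles the posterior precision matrix. Hence $\operatorname{Var}w_t\ge\Delta^2/2$ and $\operatorname{Var}v_t\le\Delta^2/2$. By joint Gaussianity, $w_t$ is independent of both sets, and $v_t$ is independent of the private past.

On $F_t$, the regret is $(u_t)_+$ or $(-u_t)_+$, according to the action chosen. By the symmetry of $w_t$, the expected regret of the round is at least
$$\Pr(F_t)\,\mathbb E(w_t-|v_t|)_+\ge c_2\Delta,\tag{8}$$
where $c_2>0$ is absolute.

**Restriction to the unit ball.** The event $\|g\|_k>1/2$ has probability at most $4\epsilon$. Since the regret of round $t$ is at most $|u_t|$, this event contributes at most $2\sqrt\epsilon\,\Delta$ per round.

For small $\epsilon$, some realization of $(g,\xi')$ with $\|h\|_k\le1$ therefore has expected regret at least $c_2T\Delta/2$. For this realization the contexts are fixed in advance. Finally, $T\Delta=\sqrt{Tny}$ has the claimed order. ∎

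### C.3 Interpolating Functions of Small Norm

**Lemma 5.** Let $\ell\ge1$, $\mu_\ell>0$ and $n=\dim V_\ell$. There are $m\ge\max\{2,n/6\}$ points $z_i$ and functions $f_i$ such that $f_i(z_j)=\delta_{ij}$ and $\|f_i\|_k^2\le6/(n\mu_\ell)$.

*Proof.* If $n\le6$, take two coordinate vectors and $f_i=(x^{(i)})^\ell$.

Otherwise draw $\lceil n/2\rceil$ independent uniform points. The vector $\phi(x)=(\phi_j(x))_j$ is isotropic and has squared length $n$. Let $r_i$ be the component of $\phi(z_i)$ orthogonal to all the other $\phi(z_j)$. Then $\mathbb E|r_i|^2\ge n/2$ and $|r_i|^2\le n$, so $\Pr(|r_i|^2\ge n/4)\ge1/3$.

Some realization therefore has at least $n/6$ indices with $|r_i|^2\ge n/4$. Keep those indices, set $f_i=\langle\phi,r_i\rangle/|r_i|^2$, and apply (3). ∎

### C.4 Completing the Proof

**Part (i), case $T\ge Q^2$.** Here $\mathcal R$ is comparable to its second entry, since the exponent of $T/Q^2$ is at most $D/(4D+2)<1/4$. Put
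$$\tau=(T/Q^2)^{1/(1+a)},\qquad z=Q\tau,\qquad \lambda=T/z=Q\tau^a.$$
Then $J=J(\tau)\asymp J(T/Q^2)$ and $G(z)=\lambda J^{(d+1)/2}\ge\lambda$. Since $a/(1+a)=(d-1)/(2d+2s-3)$, we have $\mathcal R\asymp\sqrt{TG(z)}$.

Lemma 3(a) and Theorem 2 give the upper bound. For the lower bound, take $\ell$ from Lemma 2(b). Then
$$T\mu_\ell/\ell^D=z\mu_\ell\,\lambda/\ell^D\gtrsim J^{-D/2}e^{cJ}.$$
So the logarithm in Lemma 4 is at least a constant multiple of $J$, and $R^*_2(T)\gtrsim\sqrt{TG(z)}$. Duplicating an action shows that $R_K^*(T)\ge R_2^*(T)$.

**Part (i), case $T<Q^2$.** Here $\mathcal R=T^{3/4}$. The upper bound follows from Lemma 3(a) with $\lambda=\sqrt T$, since $\Gamma_\lambda(T)\le T/\lambda$.

Lemmas 2(a) and 5 give $m\gtrsim Q$ points with $\|f_i\|_k\lesssim1$. Let
$$p=\min\{m-1,\lceil\sqrt T\rceil\}\asymp\sqrt T,\qquad \Delta^2=\epsilon/p,\qquad h=\Delta\sum_{i\le p}\zeta_if_i,$$
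where the $\zeta_i$ are independent standard normal. Then $\mathbb E\|h\|_k^2\lesssim\epsilon$ and $h(z_m)=0$.

Offer $z_1,\dots,z_p$ cyclically, each against $z_m$. The point on offer has been observed at most $T/p$ times, and $T\Delta^2/p\le1$ for small $\epsilon$. Its posterior variance thus stays at least $\Delta^2/2$, even if every earlier offer is observed. The computation (8) and the restriction step of Lemma 4 give regret at least $cT\Delta\asymp T^{3/4}$.

**Part (ii).** The upper bound is Lemma 3(b). For the lower bound, take $\ell$ from Lemma 2(b) with $z=T$ if $T\ge Q$, and from Lemma 2(a) otherwise. Apply Lemma 5 and keep $p=\min\{m,T\}\ge2$ points. In both cases,
$$p\asymp\Gamma(T)/J(T/Q),\qquad \|f_i\|_k^2\lesssim T/p.$$
Offer all $p$ points in every round, with repetitions to fill the $K$ actions. Consider the rewards $h=\Delta f_i$ with $\Delta^2=\epsilon p/T$. They lie in the unit ball for a small $\epsilon\le1/4$.

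Let $T_i$ count the plays of $z_i$. Comparing each instance with $h=0$ through Pinsker's inequality gives
$$\frac1p\sum_i\mathbb E_iT_i\le\frac Tp+T\sqrt{\frac{T\Delta^2}{4p}}\le\frac{3T}4.$$
Some instance therefore has regret at least $T\Delta/4\asymp\sqrt{Tp}$. ∎

## D Proof of Corollary 1

**(i)** Constants may now depend on $L$, so $Q\asymp s^{LD/2}$. If $Q\ge T^{1/4}$, then $\mathcal R\ge T^{5/8}$ and $\Gamma(T)\gtrsim T^{1/4}$, which exceed the claimed orders by powers of $T$.

Otherwise $\log(T/Q^2)\asymp\log T$. Write $s=y\log T$. The ratio of $\mathcal R$ to the claimed optimal order is comparable to
$$y^{LD/4}\min\{y,1\}^{(d+1)/4}\,e^{b/y},$$
where $b$ lies between two positive constants. This ratio is bounded below. It is bounded above exactly when $y\asymp1$. For $\Gamma(T)$, Theorem 2 gives the same expression with the exponents doubled.

For a radius $1\le S\le T$, the lower bound persists because the class contains the unit ball. For the upper bound, take $s=\lceil\log T\rceil$ and $\lambda=S^{-2}$ in Lemma 3(a). Then $(T/\lambda)^a\lesssim1$, so Theorem 2 gives $\Gamma_\lambda(T)\lesssim Qs^{(d+1)/2}$.

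**(ii)** Since $\chi\ge s/2$, the hypothesis gives $Q\ge T$. Apply Theorem 3 and the trivial bound $R(T)\le2T$.

**(iii)** When the second entry of $\mathcal R$ is the smaller one,
$$F(s):=\frac4D\log\frac{\mathcal R}{\sqrt T}=\frac{\log T+\nu L\log\chi}{\nu+D}+\Big(1+\frac2D\Big)\log J\Big(\frac T{Q^2}\Big)\qquad(s\ge2).$$
At $s_0=\lceil(\log T)/L\rceil$, the regret is $T^{1/2+o(1)}$. Any nearly optimal $s$ must therefore satisfy $s\to\infty$ and $L\log s=o(\log T)$. For such $s$,
$$F(s)=L\log\frac s2+(1+o(1))\frac{\log T}s+\Big(1+\frac2D\Big)\log\min\{s,\log T\}+O(1).$$
With $y=s/s_0$, this gives
$$F(s)-F(s_0)=L\Big(\log y+\frac{1+o(1)}y-1+o(1)\Big)+O(1+|\log y|).$$
The function $\log y+1/y-1$ is positive except at $y=1$. Since $L\to\infty$, the difference can be bounded above only if $y\to1$.

**(iv)** For fixed $s$, Theorems 2 and 3 give
$$\frac{\log R_K^*(T)}{\log T}\longrightarrow\frac12+\frac12\min\Big\{b_*,\ \frac{(d-1)(1+\theta\nu\log\chi)}{d_*+2s-2}\Big\},$$
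where $b_*=1/2$ for $K=2$ and $b_*=1$ for $K=T$. For all $s$ beyond a constant depending on $\theta$, we have $Q\ge T$, so the value $b_*$ applies uniformly. ReLU gives $(d-1)/d_*<b_*$.

ReLU thus has a strictly smaller exponent than a given $s\ge2$ exactly when
$$\theta d_*>\frac{2s-2}{\nu\log\chi}.$$
The reverse strict inequality gives the reverse conclusion. At $s=2$ the right side equals $4/(3\log(4/3))>4.6$. For $s\ge3$ it is below $2/\log(9/5)<3.5$. ∎

## E Proof of Theorem 4

We have $\tilde k(\rho)=\mathbb E\rho^{\tilde N}$. Given $N$, the variable $\tilde N$ is binomial with parameters $N$ and $1/(2B)$, and has mean $Y=N/(2B)$.

**Upper bounds.** Fix an integer $1\le s'\le s$ and put $\nu'=s'-\frac12$. Lemma 1 implies $\Pr(Y\ge t)\le(C_0/t)^{\nu'}$. For $m\ge2\nu'$, the Chernoff bound followed by integration of this tail gives
$$\Pr(\tilde N\ge m)\le\mathbb E\min\{1,(eY/m)^{2\nu'}\}\le2(eC_0/m)^{\nu'}.$$
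Hence $\Pr(\tilde N\ge ts')\le(C/t)^{\nu'}$ for all $t>0$.

The upper bounds in A.4 and B.2 use only this type of estimate. They therefore apply to $\tilde k$ with $(s,B)$ replaced by $(s',s')$. This gives
$$\tilde\mu_\ell\le C\ell^{-D}\big(1+c\ell^2/s'^2\big)^{-\nu'},\qquad \Gamma(T)\lesssim s'^{\,d}\,T^{D/(D+2\nu')}.$$
Taking $s'=s$ gives the upper bound on the eigenvalues. Taking $s'=\min\{s,\lceil\log T\rceil\}$ gives the bound on the information gain, since the power of $T$ is bounded when $s'=\lceil\log T\rceil$. Lemma 3(b) then gives the regret bound.

**Lower bound on the eigenvalues.** Let $\ell\ge1$. By (6) with $t=64\ell^2$, the event $32\ell^2\le Y\le C\ell^2$ has probability at least $\frac12(c/\ell^2)^\nu$.

Condition on a value of $N$ in this event. Chebyshev's inequality gives $\Pr(|\tilde N-Y|>Y/2)\le1/8$. Each parity of $\tilde N$ has probability at least $1/4$, because
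$$0\le\mathbb E\big[(-1)^{\tilde N}\mid N\big]=(1-1/B)^N\le e^{-2Y}.$$
So with conditional probability at least $1/8$, the variable $\tilde N$ has the parity of $\ell$ and lies in $[16\ell^2,C\ell^2]$. By (2),
$$\tilde\mu_\ell\ge c\,\ell^{-D}(c/\ell^2)^\nu.$$
Since $D+2\nu=d+2s-2$ and $\tilde\mu_2\le\tilde\mu_0\le1$, the proof is complete. ∎
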